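\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\fu}{\mathfrak{u}}

\title{\textsc{Sequential Testing with Signal Control: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campbell, Gaitsgori and Groenewald solved the Bayesian problem of testing the drift of a Wiener process when the signal intensity can be chosen at an arbitrary measurable cost. We give a short, self-contained proof of their theorem. A form of Wald's identity splits the cost of every strategy into a term that depends only on the law of the terminal belief and a non-negative surcharge for inefficient control. Jensen's inequality then gives the value function, the optimal strategies and the criterion for their existence. The argument uses no variational inequalities and does not rely on the solution of the uncontrolled problem. It also yields an error bound for nearly optimal strategies that is uniform in the prior.
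\end{abstract}

\section{Introduction}

An observer wants to learn a hidden state $\theta\in\{0,1\}$ from the signal
\begin{equation}\label{eq_signal}
    X(t)=\theta\int_0^t u(s)\,ds+W(t),\qquad 0\le t<\infty,
\end{equation}
in which $W(\cdot)$ is Brownian noise. She may adjust the intensity $u(\cdot)$ as she goes, and pays $\varphi(u)+c$ per unit of time while using intensity $u$. At a time of her choosing she stops, announces a decision about $\theta$, and is penalized for its inaccuracy.

Campbell, Gaitsgori and Groenewald \cite[Theorem 4.1]{CGG} showed that the solution is governed by the ratio $\eta(u)=(\varphi(u)+c)/u^2$. Suppose that its infimum is non-negative. If the infimum is attained, it is optimal to hold the intensity at a minimizer until the posterior probability leaves a certain interval. Otherwise no strategy is optimal inside that interval. The value function is explicit in both cases. Their proof constructs a candidate value function, checks that it satisfies variational inequalities, and carries out a verification argument.

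We prove the same theorem by computing the cost of an arbitrary strategy. Think of $\int_0^\tau u^2(s)\,ds$ as the amount of information bought, and of $\eta(u)$ as its unit price. The expected amount bought is determined by the law of the terminal belief, whatever the control. If all of it is charged at the lowest price, what remains is to minimize the expectation of a fixed function of a random variable with known mean. Jensen's inequality does this. Apart from basic facts about bounded martingales, the only stochastic calculus needed is one application of It\^o's formula to an explicit smooth function.

After a review of earlier work, we set up the problem in Section \ref{sec_model} and prove two lemmas in Section \ref{sec_prelim}. The theorem is stated and proved in Section \ref{sec_main}. Section \ref{sec_discussion} compares the two proofs and gives an extension and an example.

\subsection{Related work}

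The model and the theorem are those of \cite{CGG}, whose notation we largely keep. We know of no other proof in the literature. The uncontrolled problem was solved by Shiryaev \cite{Shi} for the classical loss and by Campbell and Zhang \cite{CZ} for smooth losses. Campbell and Engelund \cite{CE} have since extended the free-boundary analysis to other posterior martingales and to time-dependent costs.

The ideas behind our argument are known for problems without control. Expressing an expected sample size through the terminal log-likelihood ratio goes back to Wald \cite{Wald}. Irle and Paulsen \cite{IP} absorb a linear observation cost into the terminal payoff of a diffusion. Morris and Strack \cite{MS} write the cost of sequential sampling as a function of the law of the terminal posterior, which makes the testing problem static. For the role of convex envelopes in optimal stopping, see Dayanik and Karatzas \cite{DK}.

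Two works are closest to ours. In \cite[Theorem 3.3]{CZ}, Dynkin's formula and Jensen's inequality are used to express the uncontrolled value through the convex envelope of the function $H(\cdot)$ defined below. That result is derived after the free-boundary problem has been solved and verified, whereas we take this kind of computation as the starting point. Ekstr\"om and Karatzas \cite{EK} study least-squares estimation with a controlled signal. They identify $\int u^2\,ds$ as the natural clock and the cost rate divided by $u^2$ as the quantity to minimize, and they remove the control by a time change.

Our contribution is to assemble these ideas into a direct proof. We establish Wald's identity for the controlled posterior itself, so no time change is needed. We then apply Jensen's inequality to an explicit truncation of $H(\cdot)$, whose convexity follows from the mean value theorem.

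\section{Model}\label{sec_model}

\subsection{Strong formulation}

We first recall from \cite[Section 2]{CGG} how the problem arises. Fix a non-empty measurable set $\cu\subseteq\mathbb{R}\setminus\{0\}$, a measurable function $\varphi:\cu\to\mathbb{R}$, and a constant $c>0$. On the basis of \eqref{eq_signal}, the observer chooses a $\cu$-valued control, a stopping time $\tau$ and a decision $d$, in order to minimize
\[
    \ex\Big[\mathfrak{L}(\theta,d)+\int_0^\tau\big(\varphi(u(s))+c\big)\,ds\Big].
\]
The loss $\mathfrak{L}$ is non-negative and vanishes for a correct decision. If the posterior probability of $\{\theta=1\}$ equals $x$ upon stopping, the best decision has expected loss
\[
    g(x)=\inf_d\big[x\,\mathfrak{L}(1,d)+(1-x)\,\mathfrak{L}(0,d)\big].
\]
As an infimum of affine functions, $g(\cdot)$ is concave and upper semicontinuous. It is non-negative and vanishes at $0$ and $1$, so it is continuous on $[0,1]$. Filtering theory shows that the posterior probability obeys equation \eqref{eq_sde} below. The theorem of \cite{CGG} concerns the resulting weak formulation, and we work only with that.

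\subsection{Weak Markovian formulation}

A \emph{strategy} for the prior $\pi\in[0,1]$ lives on an arbitrary filtered probability space that satisfies the usual conditions and carries a Brownian motion $B(\cdot)$. It consists of a progressively measurable $\cu$-valued process $u(\cdot)$, an adapted $[0,1]$-valued process $\Pi(\cdot)$ with
\begin{equation}\label{eq_sde}
    \Pi(t)=\pi+\int_0^t u(s)\,\Pi(s)\big(1-\Pi(s)\big)\,dB(s),\qquad 0\le t<\infty,
\end{equation}
and a stopping time $\tau\le\infty$. We denote it by $(u,\tau)$. No integrability is asked of $u(\cdot)$ beyond the existence of the integral in \eqref{eq_sde}. Every constant control is admissible, since $x(1-x)$ is Lipschitz on $[0,1]$ and vanishes at the endpoints. The cost and the value function are
\begin{equation}\label{eq_value}
    J(\pi,u,\tau):=\ex\Big[g\big(\Pi(\tau)\big)+\int_0^\tau\big(\varphi(u(s))+c\big)\,ds\Big],
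    \qquad V(\pi):=\inf_{(u,\tau)}J(\pi,u,\tau).
\end{equation}
On $\{\tau=\infty\}$ the bracket is read as its lower limit along $t\to\infty$. The infimum runs over the strategies whose cost is defined, which means all of them when $\varphi+c\ge0$.

The process $\Pi(\cdot)$ is a bounded continuous martingale. It therefore has a limit $\Pi(\infty)$, and optional sampling holds at all stopping times, finite or not. When $\varphi+c\ge0$, the bracket in \eqref{eq_value} can thus be read literally on $\{\tau=\infty\}$ as well.

Write $(\cl f)(x):=x^2(1-x)^2f''(x)$. The hypothesis of \cite{CGG} on the continuous penalty $g:[0,1]\to\mathbb{R}_+$ is the following.

\begin{itemize}
    \item[\textbf{(A1)}] The penalty is concave, $g(x)=g(1-x)$ for all $x$, $g(0)=0$, and one of two conditions holds:
    \begin{itemize}
        \item[(a)] $g(x)=\kappa\,(x\wedge(1-x))$ for some $\kappa>0$;
        \item[(b)] $g\in C^2((0,1))$, and $\cl g$ decreases strictly on $(0,1/2)$ (hence increases strictly on $(1/2,1)$).
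    \end{itemize}
\end{itemize}

Finally, we introduce the exit times
\[
    \tau_\delta:=\inf\{t\ge0:\Pi(t)\notin(\delta,1-\delta)\},\qquad 0\le\delta\le 1/2.
\]
By continuity of paths, $\tau_\delta\uparrow\tau_0$ as $\delta\downarrow0$.

\section{Preliminary Analysis}\label{sec_prelim}

Define
\[
    \eta(u):=\frac{\varphi(u)+c}{u^2},\qquad
    M:=\inf_{u\in\cu}\eta(u)\in[-\infty,\infty),\qquad
    \Psi(x):=(1-2x)\ln\frac{x}{1-x},
\]
with $\Psi(0)=\Psi(1)=-\infty$. Differentiating twice gives $\cl\Psi=-1$ on $(0,1)$. The function $-\Psi:[0,1]\to[0,\infty]$ is continuous, convex and symmetric about $1/2$.

Our first lemma says that the terminal belief determines how much information is bought on average.

\begin{Lem}[Wald's identity]\label{lem_wald}
For every $\pi\in(0,1)$ and every strategy $(u,\tau)$, we have, in $[0,\infty]$,
\begin{equation}\label{eq_wald}
    \frac12\,\ex\int_0^\tau u^2(s)\,ds=\Psi(\pi)-\ex\,\Psi\big(\Pi(\tau)\big).
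\end{equation}
\end{Lem}

\begin{proof}
Up to time $\sigma_n:=\tau\wedge\tau_{1/n}\wedge n$, the process $\Pi(\cdot)$ stays in a fixed compact subset of $(0,1)$. It\^o's formula and $\cl\Psi=-1$ give
\[
    \Psi\big(\Pi(\sigma_n)\big)=\Psi(\pi)+\int_0^{\sigma_n}\Psi'\big(\Pi(s)\big)\,d\Pi(s)-\frac12\int_0^{\sigma_n}u^2(s)\,ds.
\]
The integral of a bounded process against a bounded martingale has mean zero, so \eqref{eq_wald} holds for $\sigma_n$. Letting $\sigma_n\uparrow\sigma:=\tau\wedge\tau_0$, we obtain
\[
    \Psi(\pi)-\ex\,\Psi\big(\Pi(\sigma)\big)
    \;\le\;\frac12\,\ex\int_0^\sigma u^2(s)\,ds
    \;\le\;\Psi(\pi)-\ex\,\Psi\big(\Pi(\tau)\big).
\]
Here we used Fatou's lemma on the left and monotone convergence in the middle. On the right we applied Jensen's inequality to $\Pi(\sigma_n)=\ex[\Pi(\tau)\mid\mathcal{F}(\sigma_n)]$. If $\sigma=\tau$ a.s., this is \eqref{eq_wald}. Otherwise $\Pi(\sigma)\in\{0,1\}$ with positive probability. The leftmost term is then infinite, and so are both sides of \eqref{eq_wald}.
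\end{proof}

For $M\ge0$, the lemma suggests adding the cost of information at price $M$ to the terminal penalty. We therefore set
\[
    H(x):=g(x)-2M\Psi(x),\qquad 0\le x\le 1,
\]
with the convention $0\cdot\infty=0$, so that $H=g$ when $M=0$. The function $H:[0,1]\to[0,\infty]$ is continuous and symmetric about $1/2$.

\begin{Lem}\label{lem_shape}
Let $M\ge0$. There is a number $A^*\in[0,1/2]$ such that
\begin{equation}\label{eq_signs}
    H'<0<H''\ \text{ on }(0,A^*),\qquad\qquad H'>0\ \text{ on }(A^*,1/2).
\end{equation}
If $M=0$, then $A^*=0$. If $M>0$, then $A^*$ is the smallest root of $g'=2M\Psi'$ in $(0,1/2]$. In both cases, $x\mapsto H(x\wedge A^*)$ is a convex minorant of $H(\cdot)$ on $[0,1]$.
\end{Lem}

\begin{proof}
Suppose that $H'(x)\le0$ at some $x\in(0,1/2)$. We claim that $H''>0$ on $(0,x]$, and hence $H'<0$ on $(0,x)$. In case (a) we have $g'(x)>0$, which forces $M>0$, and then $\cl H=2M>0$ on $(0,1/2)$. In case (b), symmetry gives $H'(1/2)=0$, so the mean value theorem provides $y\in(x,1/2)$ with $H''(y)\ge0$. Since $\cl H=\cl g+2M$ decreases strictly on $(0,1/2)$, it is positive on $(0,y)$. This proves the claim. Thus \eqref{eq_signs} holds with $A^*$ the supremum of all such $x$, or $A^*=0$ if there are none.

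If $M=0$, then $H=g$ is concave, so $A^*=0$. If $M>0$, then $H(0+)=\infty$, so $A^*>0$. Moreover, $H'(A^*)=0$. For $A^*<1/2$ this follows from \eqref{eq_signs}. The value $A^*=1/2$ can occur only in case (b), because $H'(1/2-)=\kappa>0$ in case (a). Hence $A^*$ is the smallest zero of $H'$.

Finally, $H(\cdot\wedge A^*)$ is convex and decreasing up to $A^*$ and constant afterwards, so it is convex. It lies below $H(\cdot)$ because $H(A^*)=\min H$, by \eqref{eq_signs} and symmetry.
\end{proof}

\section{Main Results}\label{sec_main}

\begin{Th}[Campbell, Gaitsgori and Groenewald]\label{thm_main}
Assume \textup{(A1)}. Let $A^*$ be the smallest root of $g'=2M\Psi'$ in $(0,1/2]$ if $M>0$, and let $A^*=0$ if $M\le0$. The value function of \eqref{eq_value} is as follows.
\begin{enumerate}
    \item[(1)] For $M>0$,
    \[
        V(\pi)=
        \begin{cases}
            2M\big(\Psi(\pi)-\Psi(A^*)\big)+g(A^*), & \pi\in(A^*,1-A^*),\\
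            g(\pi), & \pi\notin(A^*,1-A^*).
        \end{cases}
    \]
    \item[(2)] For $M=0$, $V\equiv0$ on $[0,1]$.
    \item[(3)] For $M<0$, $V\equiv-\infty$ on $[0,1]$.
\end{enumerate}
Concerning optimal strategies, we have:
\begin{enumerate}
    \item[(i)] If $M\ge0$ and $\eta(u^*)=M$ for some $u^*\in\cu$, the constant control $u^*$ and the time $\tau_{A^*}$ form an optimal strategy.
    \item[(ii)] If $M\ge0$ and $\eta(\cdot)$ has no minimizer, no strategy is optimal for $\pi\in(A^*,1-A^*)$. For all other $\pi$, stopping at $\tau_{A^*}=0$ is optimal under any control.
    \item[(iii)] If $M<0$, it is optimal to use any constant control $u^*$ with $\eta(u^*)<0$ and never stop.
    \item[(iv)] If $M\ge0$ and $\varepsilon>0$, there are a constant control $\fu\in\cu$ and a level $\delta>0$ with $J(\pi,\fu,\tau_\delta)<V(\pi)+\varepsilon$ for all $\pi\in[0,1]$. One may take any $\delta\in(0,1/2]$ close enough to $A^*$, and then any $\fu$ far enough along a minimizing sequence for $\eta(\cdot)$.
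\end{enumerate}
\end{Th}

\begin{remark}
In \cite{CGG}, assertion (iv) is stated without a condition on $M$ and proved for $M\ge0$. It has to be read this way, because for $M<0$ the value is $-\infty$, while a constant control stopped at $\tau_\delta$ with $\delta>0$ has finite cost. Remark \ref{rem_negative} gives the counterpart for $M<0$.
\end{remark}

The proof rests on the following formula for the cost.

\begin{Prop}\label{prop_cost}
Let $M\ge0$ and $\pi\in(0,1)$. Every strategy satisfies
\begin{equation}\label{eq_cost}
    J(\pi,u,\tau)=2M\Psi(\pi)+\ex\,H\big(\Pi(\tau)\big)+R,
    \qquad
    R:=\ex\int_0^\tau\big(\eta(u(s))-M\big)\,u^2(s)\,ds\ge0.
\end{equation}
\end{Prop}

\begin{proof}
Split the running cost into two non-negative parts, $\varphi(u)+c=Mu^2+(\eta(u)-M)u^2$, and apply Lemma \ref{lem_wald} to the first.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

If $M<0$, there is $u^*\in\cu$ with $\eta(u^*)<0$. Any such constant control has a negative running cost. Since $g(\cdot)$ is bounded, never stopping costs $-\infty$. This proves (3) and (iii).

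Now let $M\ge0$, so that all costs are non-negative. For $\pi\in\{0,1\}$ every $\tau_\delta$ is zero and costs nothing, and all the assertions hold. The substitution $(\Pi,B)\mapsto(1-\Pi,-B)$ preserves costs and the times $\tau_\delta$, so we may assume that $0<\pi\le1/2$. The value claimed in (1) and (2) is then
\[
    v(\pi):=2M\Psi(\pi)+H(\pi\wedge A^*).
\]

\medskip
\noindent\underline{Lower bound.} Every strategy has $\ex\,\Pi(\tau)=\pi$. Lemma \ref{lem_shape} and Jensen's inequality give
\[
    \ex\,H\big(\Pi(\tau)\big)\;\ge\;\ex\,H\big(\Pi(\tau)\wedge A^*\big)\;\ge\;H(\pi\wedge A^*).
\]
Hence, by \eqref{eq_cost},
\begin{equation}\label{eq_lower}
    J(\pi,u,\tau)\;\ge\; v(\pi)+R\;\ge\; v(\pi).
\end{equation}

\medskip
\noindent\underline{Upper bound.} Take a constant control $\fu\in\cu$ and $\delta\in(0,1/2]$. The variable $\Psi(\Pi(\tau_\delta))$ is bounded, so $\ex\,\tau_\delta<\infty$ by \eqref{eq_wald}. Therefore
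\begin{equation}\label{eq_exit}
    \Pi(\tau_\delta)\in\big\{\pi\wedge\delta,\;1-(\pi\wedge\delta)\big\}\quad\text{a.s.}
\end{equation}
Letting $\delta\downarrow0$ shows that \eqref{eq_exit} holds for $\delta=0$ too. By \eqref{eq_cost} and symmetry,
\begin{equation}\label{eq_excess}
    J(\pi,\fu,\tau_\delta)-v(\pi)=H(\pi\wedge\delta)-H(\pi\wedge A^*)+R,\qquad 0\le\delta\le1/2.
\end{equation}
This vanishes when $\eta(\fu)=M$ and $\delta=A^*$, which together with \eqref{eq_lower} proves (i).

For general $\fu$ and $\delta>0$, we bound the two parts of \eqref{eq_excess}. Since $H'(x)$ has the sign of $x-A^*$ on $(0,1/2)$,
\[
    H(\pi\wedge\delta)-H(\pi\wedge A^*)=\int_{A^*}^{\delta}H'(x)\,\mathbf{1}_{\{x<\pi\}}\,dx\;\le\;H(\delta)-H(A^*).
\]
Next, \eqref{eq_wald} and \eqref{eq_exit} give $R=2(\eta(\fu)-M)\big(\Psi(\pi)-\Psi(\pi\wedge\delta)\big)$. As $\Psi\le0$, we conclude that
\begin{equation}\label{eq_error}
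    J(\pi,\fu,\tau_\delta)-v(\pi)\;\le\;H(\delta)-H(A^*)+2\big(\eta(\fu)-M\big)\,|\Psi(\delta)|.
\end{equation}
The right-hand side does not depend on $\pi$. It falls below any $\varepsilon>0$ if we choose first $\delta$ close to $A^*$ and then $\eta(\fu)$ close to $M$. Together with \eqref{eq_lower}, this shows that $V=v$ and proves (1), (2) and (iv).

\medskip
\noindent\underline{Non-existence.} Suppose that $\eta(\cdot)$ has no minimizer, so that the integrand in $R$ is strictly positive. By \eqref{eq_lower}, an optimal strategy must have $R=0$, and hence $\tau=0$ a.s. The cost of stopping at once exceeds the value by
\[
    g(\pi)-v(\pi)=H(\pi)-H(\pi\wedge A^*).
\]
This is zero for $\pi\le A^*$, and strictly positive for $\pi>A^*$ by \eqref{eq_signs}. This proves (ii). \qed

\begin{remark}\label{rem_negative}
Neither \eqref{eq_wald} nor \eqref{eq_exit} involves $M$. Together they give
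\[
    J(\pi,\fu,\tau_\delta)=g(\delta)+2\eta(\fu)\big(\Psi(\pi)-\Psi(\delta)\big),\qquad 0<\delta<\pi<1-\delta.
\]
If $\eta(\fu)<0$, this tends to $-\infty$ as $\delta\downarrow0$. So for $M<0$ these strategies still approach the value at every $\pi\in(0,1)$.
\end{remark}

\section{Discussion and Examples}\label{sec_discussion}

\subsection{Comparison with the original proof}

The table lists the components of the proof in \cite{CGG}, with the numbering of that paper, and what takes their place here.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.56\textwidth}p{0.35\textwidth}}
\hline
In \cite{CGG} & Here\\
\hline
Smooth fit and variational inequalities for a piecewise candidate (Proposition 4.4)
& Jensen's inequality for $H(\cdot\wedge A^*)$\\
Verification by a generalized It\^o rule, with a cited bound on $x(1-x)g'(x)$
& The ordinary It\^o formula for $\Psi(\cdot)$, in Lemma \ref{lem_wald}\\
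Mean exit times from the scale function and speed measure (Proposition 3.1, Appendix B)
& The same lemma, at $\tau=\tau_\delta$\\
For $M=0$: Feller's test, consistency of the posterior (Lemma 2.7, Appendix A), and a separate approximation argument
& The same three steps as for $M>0$, with $A^*=0$\\
Inflection points of $H(\cdot)$ and boundary limits of $\cl g$, taken from \cite{CZ} (Lemma 3.2, Corollary 3.3)
& The mean value theorem, in Lemma \ref{lem_shape}\\
\hline
\end{tabular}
\end{center}

Another possible route is to change time as in \cite{EK} and then quote \cite{Shi,CZ}. It would have to accommodate clocks $\int_0^\cdot u^2\,ds$ that stay bounded or explode, and it would leave the free-boundary analysis inside the quoted results. Lemma \ref{lem_wald} covers such clocks as it stands. The symmetric uncontrolled problem is recovered from our proof as the special case $\cu=\{1\}$, $\varphi=0$.

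\subsection{General penalties}

Proposition \ref{prop_cost} does not use (A1). This lets us extend the envelope formula of \cite[Theorem 3.3]{CZ} to the controlled problem, with no symmetry, concavity or smoothness of the penalty.

\begin{Prop}
Let $M>0$, and let $g:[0,1]\to\mathbb{R}_+$ be any continuous function. Then $V=2M\Psi+\check H$ on $(0,1)$, where $\check H(\cdot)$ is the largest convex minorant of $H(\cdot)$.
\end{Prop}

\begin{proof}
Formula \eqref{eq_cost} and Jensen's inequality give $V\ge2M\Psi+\check H$. If $\check H(\pi)=H(\pi)$, stopping at once attains this bound. Otherwise, let $(\ell,r)$ be the component of the open set $\{x\in(0,1):\check H(x)<H(x)\}$ that contains $\pi$. The envelope is affine on this interval, and $\check H\ge-2M\Psi$ blows up at $0$ and $1$. Hence $0<\ell<r<1$, and $\check H=H$ at $\ell$ and $r$.

Use a constant control $\fu$ until the exit time $\tau$ from $(\ell,r)$. By \eqref{eq_wald}, $\tau$ is a.s.\ finite and $R\le2(\eta(\fu)-M)\max\{|\Psi(\ell)|,|\Psi(r)|\}$. Moreover, $\ex\,H(\Pi(\tau))=\ex\,\check H(\Pi(\tau))=\check H(\pi)$. Now let $\eta(\fu)\to M$ in \eqref{eq_cost}.
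\end{proof}

\subsection{Quadratic running costs}

Assume (A1) again, and take $\cu=\mathbb{R}\setminus\{0\}$ and $\varphi(u)=au^2$ with $a>0$. Then $\eta(u)=a+c/u^2$, whose infimum $M=a$ is not attained. The bound \eqref{eq_error} shows how much is lost by using a finite intensity:
\[
    0\le J(\pi,\fu,\tau_{A^*})-V(\pi)\le\frac{2c\,|\Psi(A^*)|}{\fu^2},\qquad \pi\in[0,1].
\]
Since $\Psi(1/2)=0$, the upper bound is an equality at $\pi=1/2$.

\section{Conclusion}

The theorem of \cite{CGG} follows from the cost formula \eqref{eq_cost}, which separates the observer's two choices. The thresholds come from minimizing $\ex\,H(\Pi(\tau))$ for a given mean, and the intensity comes from minimizing the surcharge $R$. The second minimization is pointwise in $u$, which explains why measurability of $\varphi(\cdot)$ is enough. This separation depends on time entering the cost only through the running integral, so the argument does not cover discounting or a finite horizon.

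\end{document}
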